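\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{An exact formula for the B-subdifferential of proximal operators of affine-constrained convex regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how affine constraints change the B-subdifferential of a proximal mapping. Li, Lin and Toh determined this set for the $\ell_1$ norm and one constraint $\mu^\top z=c$ with $c\neq0$. We prove that their formula holds for every norm, and more generally for every closed sublinear function: at each point, a Schur complement maps the unconstrained B-subdifferential bijectively onto the constrained one. For any semialgebraic convex regularizer and any number of constraints, the same is true at every point once the right-hand side avoids a fixed set of lower dimension. We also give checkable rank conditions, and examples showing the limits of the formula. In the degenerate situations where it fails, we determine the B-subdifferential for the $\ell_1$ norm under an arbitrary linear system, and for the group lasso under one constraint. This completes the case $c=0$ of the earlier result.
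\end{abstract}

\section{Introduction}

Let $g:\R^n\to(-\infty,+\infty]$ be closed, proper and convex, let $M\in\R^{p\times n}$, and let $c\in M(\dom g)$. The subject of this paper is the affine-constrained regularizer
\[
q_c(z):=g(z)+\delta_{\{Mz=c\}}(z),
\]
where $\delta$ denotes an indicator function, and its proximal mapping
\[
P_c(x):={\rm Prox}_{q_c}(x)=\underset{z\in\R^n}{\arg\min}\left\{\frac12\|z-x\|^2+g(z)\ \middle|\ Mz=c\right\}.
\]
We write $P:={\rm Prox}_g$ for the unconstrained mapping. The choice $g=\lambda\|\cdot\|_1$ gives the constrained lasso \cite{GKZ}, including regression on subcompositions, which has several zero-sum constraints \cite{SZL}. Other choices give group-sparse and low-rank models, or the projection onto a slice of a convex cone. Semismooth Newton methods for these problems use elements of the B-subdifferential $\partial_BP_c$. Since $\partial_BP$ is known for many regularizers, one would like to obtain the first set from the second.

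Li, Lin and Toh \cite{LLT} did so for $g=\lambda\|\cdot\|_1$ and $p=1$. Their Theorem~2 describes $\partial_BP_c(x)$ for all $x$ when $c\neq0$, and their Theorem~1 does the same for the dual multiplier. For $c=0$, their Theorem~3 identifies only one element of $\partial_BP_0(x)$ when $x$ is on the boundary of $P_0^{-1}(0)$.

Several related results concern polyhedral data. The Han--Sun Jacobian \cite{HS} is a computable substitute for the B-subdifferential of a polyhedral projection. It was developed for affine slices of the orthant by Li, Sun and Toh \cite{LST}, and used for degenerate problems by Ding, Feng and Li \cite{DFL}. Hang, Jung and Sarabi \cite{HJS} characterized the smooth points of polyhedral proximal mappings. Gfrerer and Outrata \cite{GO22} described the limiting tangent spaces of a polyhedral normal cone mapping, and hence the B-subdifferential of the projection, by the faces of the critical cone. Beyond polyhedra, they developed a calculus for such tangent spaces, including an exact chain rule \cite{GO22,GO26}. Hou, Tang, Toh and Wang \cite{HTTW} studied the dual representation of $P_c$ for general, even nonconvex, $g$.

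The difficulty in our setting is that $P_c$ depends only on the values of $P$ on the set $\{u\mid MP(u)=c\}$, which typically has measure zero. Derivatives of $P$ may fail to exist on this set, and limits of derivatives taken elsewhere may be invisible from it. For a symmetric $V$ with $MVM^\top\succ0$, put
\[
\cW(V):=(MVM^\top)^{-1}MV,\qquad \cS(V):=V-VM^\top(MVM^\top)^{-1}MV.
\]
With $w(x)$ denoting the dual multiplier, we establish the identity
\begin{equation}\label{eq:main}
\partial_BP_c(x)=\left\{\cS(V)\ \middle|\ V\in\partial_BP\big(x-M^\top w(x)\big)\right\}
\end{equation}
at \emph{every} $x\in\R^n$ in two settings. In the first, $g$ is any closed sublinear function, $p=1$ and $c\neq0$. Thus \cite[Theorem~2]{LLT} needs neither separability nor polyhedrality. In the second, $g$ is semialgebraic, $p$ is arbitrary, and $c$ lies outside a set of dimension less than $p$. We also prove \eqref{eq:main} under two pointwise rank conditions. To our knowledge these results are new for nonpolyhedral $g$. Some assumption is needed: \eqref{eq:main} can fail for almost every $c$, even when $g$ has a Lipschitz gradient.

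Genericity in semialgebraic optimization has been studied by Drusvyatskiy, Ioffe and Lewis \cite{DIL} and by Bolte, Hochart and Pauwels \cite{BHP}. Our use of stratifications and Sard's theorem follows that line of work and \cite{BDLS}. In contrast to \cite{DIL}, we cannot perturb the linear term $x$, because $P_c$ is smooth near a generic $x$ and only the remaining points are of interest here.

Section~\ref{sec:prox} recalls how $P_c$ is evaluated through a multiplier. Section~\ref{sec:B} proves \eqref{eq:main} and its counterpart for the multiplier. Section~\ref{sec:deg} treats degenerate cases and gives the counterexamples, and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation.} For a locally Lipschitz map $T$, let $D_T$ be its set of differentiability points. The set $\partial_BT(x)$ consists of all limits of $T'(x^k)$ with $D_T\ni x^k\to x$, and $\partial T(x):=\conv\partial_BT(x)$. The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$-th unit vector, and $1_S$ is the indicator vector of $S\subseteq\{1,\dots,n\}$. Sublinear means convex and positively homogeneous, with the value $+\infty$ allowed.

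\section{Computation of the proximal mapping}\label{sec:prox}

We call $w\in\R^p$ a \emph{multiplier at $x$} if $x-M^\top w$ belongs to
\[
\Sigma_c:=\{u\in\R^n\mid MP(u)=c\}.
\]
The following facts are standard; compare \cite{LLT,HTTW}.

\begin{proposition}\label{prop:mult}
Let $x\in\R^n$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $w$ is a multiplier at $x$, then $P_c(x)=P(x-M^\top w)$.
\item A multiplier exists if $c$ is in the relative interior of $M(\dom g)$.
\item The multipliers at $x$ form a convex set. If this set is $\{w\}$, then multipliers exist at all $\hat x$ near $x$, and they tend to $w$ as $\hat x\to x$.
\end{enumerate}
\end{proposition}
\begin{proof}
The equality $z=P(x-M^\top w)$ means $x-z\in\partial g(z)+M^\top w$. If $Mz=c$, then $\partial g(z)+{\rm range}\,M^\top\subseteq\partial q_c(z)$, which gives (a). Under the assumption of (b) this inclusion is an equality \cite[Theorems 6.6 and 23.8]{R}, which gives (b).

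For (c), recall that $P=\nabla\psi$ for the finite convex function $\psi=(g+\frac12\|\cdot\|^2)^*$. So the multipliers are the minimizers of the convex function $\varphi_x(\omega)=\psi(x-M^\top\omega)+c^\top\omega$. If $w$ is the only one, then $\varphi_x>\varphi_x(w)$ on any given sphere about $w$. This inequality persists for $\hat x$ near $x$. By convexity, $\varphi_{\hat x}$ then has minimizers, all inside the sphere.
\end{proof}

The definitions show that $P_c(x+M^\top\omega)=P_c(x)$ for all $\omega$, and that this translation adds $\omega$ to every multiplier. Moreover, $P_c=P$ on $\Sigma_c$.

We will use three known properties of $P$. First, since $P=\nabla\psi$ is nonexpansive, each $V\in\partial P(u)$ is symmetric with $0\preceq V\preceq I$. Second, by upper semicontinuity of $\partial P$ and the mean value theorem \cite[Propositions 2.6.2 and 2.6.5]{C},
\begin{equation}\label{eq:mvt}
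P(u^1)-P(u^2)\in\partial P(u)(u^1-u^2)+o(\|u^1-u^2\|)\qquad\text{as }u^1,u^2\to u.
\end{equation}
Third, $u\in D_P$ if and only if the tangent cone to $\gph P$ at $(u,P(u))$ is an $n$-dimensional subspace, which is then $\gph P'(u)$ \cite[Lemma 3.2]{GO22}.

\section{Characterization of the B-subdifferential of $P_c$}\label{sec:B}

We first compare the derivatives of $P_c$ and $P$ at a single point. We then show that limits of derivatives of $P$ can be computed without leaving $\Sigma_c$.

\subsection{Lipschitz continuity of the dual multiplier}

We say that $u$ is \emph{transversal} if there are $H,Z\in\R^{n\times p}$ such that
\begin{equation}\label{eq:trans}
MZ=I_p,\qquad VH=Z\quad\text{for all }V\in\partial_BP(u).
\end{equation}
Then $VH=Z$ and $H^\top V=Z^\top$ for all $V\in\partial P(u)$. Hence \eqref{eq:mvt} gives, as $\hat u,u^1,u^2\to u$ and $t\to0$,
\begin{align}
P(\hat u+Ht)-P(\hat u)&=Zt+o(\|t\|),\label{eq:E1}\\
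H^\top\big(P(u^1)-P(u^2)\big)&=Z^\top(u^1-u^2)+o(\|u^1-u^2\|).\label{eq:E2}
\end{align}

\begin{proposition}\label{prop:lip}
Let $w$ be a multiplier at $x$, and suppose that $u=x-M^\top w$ is transversal. Then $MVM^\top\succ0$ for all $V\in\partial P(u)$. Each $\hat x$ near $x$ has exactly one multiplier $w(\hat x)$, the map $w(\cdot)$ is Lipschitz near $x$, and
\begin{equation}\label{eq:wexp}
w(x+h)-w(x)=Z^\top h-H^\top\big(P_c(x+h)-P_c(x)\big)+o(\|h\|).
\end{equation}
\end{proposition}
\begin{proof}
If $\omega^\top MVM^\top\omega=0$, then $VM^\top\omega=0$, and so $\omega=Z^\top M^\top\omega=H^\top VM^\top\omega=0$.

Let $w^i$ be a multiplier at $x^i$, with $(x^i,w^i)$ near $(x,w)$ for $i=1,2$. Applying \eqref{eq:E2} to $u^i=x^i-M^\top w^i$ yields
\begin{equation}\label{eq:w12}
w^1-w^2=Z^\top(x^1-x^2)-H^\top\big(P_c(x^1)-P_c(x^2)\big)+o(\|x^1-x^2\|+\|w^1-w^2\|).
\end{equation}
As $P_c$ is nonexpansive, there is $\kappa$ with $\|w^1-w^2\|\le\kappa\|x^1-x^2\|$ for all such pairs close enough to $(x,w)$. In particular, $w$ is isolated in the convex set of multipliers at $x$, so it is the only one. By Proposition~\ref{prop:mult}(c), nearby points have multipliers and the estimate applies to all of them. This proves uniqueness and Lipschitz continuity, and \eqref{eq:w12} becomes \eqref{eq:wexp}.
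\end{proof}

\begin{remark}
For the $\ell_1$ norm, \cite[Proposition 4]{LLT} also asserts that $w(\cdot)$ is convex. This part of the statement does not hold, and we do not use it. For $\lambda=1$, $M=(1,1)$ and $c=1$, one has $w(0,t)=\min\{(t-1)/2,-2\}$ for $t\le-1$.
\end{remark}

\subsection{Differentiability of $P_c$}

\begin{proposition}\label{prop:diff}
Under the assumptions of Proposition~\ref{prop:lip}, $x\in D_{P_c}$ if and only if $u\in D_P$. In that case
\[
w'(x)=\cW(P'(u)),\qquad P_c'(x)=\cS(P'(u)).
\]
Whether or not $u\in D_P$, the map $\cS$ is injective on $\partial P(u)$.
\end{proposition}
\begin{proof}
By translation we may assume that $x=u$ and $w(u)=0$.

\textbf{($\Leftarrow$) Suppose $V=P'(u)$ exists.} Since $w(u+h)=O(\|h\|)$, we have
\[
P_c(u+h)-P_c(u)=V\big(h-M^\top w(u+h)\big)+o(\|h\|).
\]
The left-hand side lies in $\ker M$. Multiplying by $M$ gives $w(u+h)=\cW(V)h+o(\|h\|)$, and substituting back gives $P_c'(u)=\cS(V)$.

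\textbf{($\Rightarrow$) Suppose $U=P_c'(u)$ exists.} By \eqref{eq:wexp}, the derivative $W=w'(u)$ exists. Since $w(u+M^\top\omega)=\omega$, we have $WM^\top=I_p$.

We move $u+h$ back to $\Sigma_c$ along the columns of $H$. By \eqref{eq:E1} and $MZ=I_p$, there is a ball about $0\in\R^p$ on which
\[
t\mapsto t+MP(u+h-Ht)-c
\]
is $\frac12$-Lipschitz for all small $h$. Its value at $t=0$ has norm at most $\|M\|\|h\|$. For small $h$ it therefore has a fixed point $t(h)$ with $\|t(h)\|\le2\|M\|\|h\|$. The point $u+h-Ht(h)$ lies in $\Sigma_c$, so its multiplier is zero. Expanding $w(\cdot)$ at $u$ gives
\[
WH\,t(h)=Wh+o(\|h\|).
\]
Taking $h=sM^\top\omega$, dividing by $s$ and letting $s\downarrow0$, we see that every $\omega\in\R^p$ is in the range of $WH$. Hence $WH$ is invertible, and $t(h)=(WH)^{-1}Wh+o(\|h\|)$. By \eqref{eq:E1} and the equality $P=P_c$ on $\Sigma_c$,
\begin{align*}
P(u+h)&=P_c(u+h-Ht(h))+Zt(h)+o(\|h\|)\\
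&=P(u)+Uh+(Z-UH)(WH)^{-1}Wh+o(\|h\|).
\end{align*}
Thus $u\in D_P$.

\textbf{Injectivity.} Let $V\in\partial P(u)$, $U=\cS(V)$ and $W=\cW(V)$. From \eqref{eq:trans} we get $W=Z^\top-H^\top U$ and $WH=(MVM^\top)^{-1}$. So $V=U+W^\top(WH)^{-1}W$ is determined by $U$.
\end{proof}

We call $u\in\Sigma_c$ \emph{regular} if both of the following conditions hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item All points of $\Sigma_c$ in some neighborhood of $u$ are transversal.
\item Every $V\in\partial_BP(u)$ is a limit of $P'(u^k)$ with $u^k\in\Sigma_c\cap D_P$ and $u^k\to u$.
\end{enumerate}

\begin{proposition}\label{prop:crit}
Let $w$ be a multiplier at $x$, and suppose that $u=x-M^\top w$ satisfies {\rm(R1)}. Then $\partial_BP_c(x)\subseteq\cS(\partial_BP(u))$, with equality if and only if {\rm(R2)} holds.
\end{proposition}
\begin{proof}
Let $\mathcal V\subseteq\partial_BP(u)$ be the set of limits of $P'(u^k)$ with $\Sigma_c\cap D_P\ni u^k\to u$. Suppose $D_{P_c}\ni x^k\to x$. By Proposition~\ref{prop:lip}, the points $u^k=x^k-M^\top w(x^k)\in\Sigma_c$ tend to $u$. By (R1) and Proposition~\ref{prop:diff}, for large $k$ we have $u^k\in D_P$ and $P_c'(x^k)=\cS(P'(u^k))$. Conversely, if $\Sigma_c\cap D_P\ni u^k\to u$, then the same identity holds at the points $x^k=u^k+M^\top w$, which tend to $x$.

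The matrices $P'(u^k)$ are bounded, and $\cS$ is continuous at each $V\in\partial_BP(u)$ because $MVM^\top\succ0$. Hence $\partial_BP_c(x)=\cS(\mathcal V)$. By injectivity, this equals $\cS(\partial_BP(u))$ exactly when $\mathcal V=\partial_BP(u)$.
\end{proof}

\subsection{Sufficient conditions for regularity}

In the proof of \cite[Theorem 1(b)]{LLT}, a perturbation of the coordinates at the threshold is compensated on the nonzero coordinates, so that the multiplier stays fixed. The next lemma replaces this compensation by any smooth family of maps that preserves $G:=\gph\partial g$. Recall that $y(u):=(P(u),u-P(u))$ parametrizes $G$, with inverse $(z,v)\mapsto z+v$.

\begin{lemma}\label{lem:sym}
Let $u\in\Sigma_c$. Let $\Phi=(\Phi_1,\Phi_2)$ be a $C^1$ map from an open neighborhood of $(0,y(u))$ in $\R^r\times\R^{2n}$ to $\R^n\times\R^n$ such that
\[
\Phi(0,y)=y,\qquad \Phi(t,y)\in G\iff y\in G,\qquad {\rm rank}\,M\partial_t\Phi_1(0,y(u))=p.
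\]
Then $u$ is regular.
\end{lemma}
\begin{proof}
After a linear substitution in $t$, we may assume $r=p$ and $M\partial_t\Phi_1(0,y(u))=I_p$.

\textbf{(i) Condition (R1).} For $\hat u$ near $u$, define the continuous matrix functions
\[
Z(\hat u)=\partial_t\Phi_1(0,y(\hat u)),\qquad H(\hat u)=\partial_t(\Phi_1+\Phi_2)(0,y(\hat u)).
\]
At $(t,y(\hat u))$ we have $P(\Phi_1+\Phi_2)=\Phi_1$. If $\hat u\in D_P$, differentiation at $t=0$ gives $P'(\hat u)H(\hat u)=Z(\hat u)$. Passing to limits, we obtain $VH(\hat u)=Z(\hat u)$ for all $\hat u$ near $u$ and all $V\in\partial_BP(\hat u)$. Multiplying $H(\hat u)$ and $Z(\hat u)$ on the right by $(MZ(\hat u))^{-1}$ gives \eqref{eq:trans}.

\textbf{(ii) Condition (R2).} Let $D_P\ni u^k\to u$ with $V_k=P'(u^k)\to V$. By the implicit function theorem, for large $k$ there are $t^k\to0$ with $M\Phi_1(t^k,y(u^k))=c$. Hence $\Phi(t^k,y(u^k))=y(\tilde u^k)$, where $\tilde u^k\in\Sigma_c$ and $\tilde u^k\to u$.

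The matrices $E_k=\partial_y\Phi(t^k,y(u^k))$ tend to $I_{2n}$. So for large $k$, the map $\Phi(t^k,\cdot)$ is a diffeomorphism near $y(u^k)$, and it preserves both $G$ and its complement. The tangent cone to $G$ at $y(\tilde u^k)$ is therefore the range of
\[
\begin{pmatrix}X_k\\Y_k\end{pmatrix}:=E_k\begin{pmatrix}V_k\\I-V_k\end{pmatrix}\longrightarrow\begin{pmatrix}V\\I-V\end{pmatrix}.
\]
This is an $n$-dimensional subspace. Since $(z,v)\mapsto(z+v,z)$ maps $G$ onto $\gph P$, it follows that $\tilde u^k\in D_P$ and $P'(\tilde u^k)=X_k(X_k+Y_k)^{-1}\to V$.
\end{proof}

For semialgebraic $g$ no such family is needed. We use the following facts from \cite[Chapters 2 and 9]{BCR}.
\begin{itemize}[leftmargin=2em]
\item A set defined from semialgebraic data by a first-order formula is semialgebraic.
\item If $C\subseteq\R^p$ is semialgebraic, then $\dim(\cl C\setminus C)<p$. If $C$ also has measure zero, then $\dim\cl C<p$.
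\item A closed semialgebraic set is a finite disjoint union of smooth manifolds, called strata, that satisfy Whitney's condition (a). That is, if points $y^k$ of a stratum $Y$ tend to a point $y$ of a stratum $X$, and $T_{y^k}Y\to\mathcal T$, then $T_yX\subseteq\mathcal T$.
\end{itemize}

\begin{lemma}\label{lem:sa}
Suppose $g$ is semialgebraic. There is a closed semialgebraic set $\cE\subseteq\R^p$ of dimension less than $p$, containing the boundary of $M(\dom g)$, such that every point of $\Sigma_c$ is regular whenever $c\notin\cE$.
\end{lemma}
\begin{proof}
The map $P$ is semialgebraic, and regularity is a first-order property. So the set of $c$ for which $\Sigma_c$ contains a nonregular point is semialgebraic. It suffices to show that this set has measure zero, since we may then take its closure and add the boundary of $M(\dom g)$.

\textbf{(i) Condition (R1).} Stratify $\gph P$ as above. Let $y=(u,P(u))$ lie in a stratum $X$. We claim that
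\begin{equation}\label{eq:whitney}
T_yX\subseteq\gph V\qquad\text{for all }V\in\partial_BP(u).
\end{equation}
Choose $D_P\ni u^k\to u$ with $P'(u^k)\to V$. Along a subsequence, the points $y^k=(u^k,P(u^k))$ lie in one stratum $Y$, and $T_{y^k}Y$ tends to a subspace $\mathcal T$. As $T_{y^k}Y\subseteq\gph P'(u^k)$, we get $T_yX\subseteq\mathcal T\subseteq\gph V$, as claimed.

By Sard's theorem, almost every $c$ is a regular value of the map $(u,z)\mapsto Mz$ on every stratum. For such $c$ and any $u\in\Sigma_c$, there are $(h^i,z^i)\in T_yX$ with $Mz^i=e_i$ for $i=1,\dots,p$. By \eqref{eq:whitney}, the matrices $H$ and $Z$ with columns $h^i$ and $z^i$ satisfy \eqref{eq:trans}.

\textbf{(ii) Condition (R2).} For each open ball $O\subseteq\R^n\times\R^{n\times n}$ with rational center and radius, consider the semialgebraic set
\[
C_O=\{MP(\hat u)\mid\hat u\in D_P,\ (\hat u,P'(\hat u))\in O\}.
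\]
Almost every $c$ avoids all of the countably many null sets $\cl C_O\setminus C_O$. Fix such a $c$, and let $u\in\Sigma_c$ and $V\in\partial_BP(u)$. If $(u,V)\in O$, then $c\in\cl C_O$ by the definition of $\partial_BP(u)$, and hence $c\in C_O$. So $O$ contains a pair $(\hat u,P'(\hat u))$ with $\hat u\in\Sigma_c\cap D_P$. Letting $O$ shrink to $(u,V)$ proves (R2).
\end{proof}

\subsection{B-subdifferential of $P_c$}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $x\in\R^n$ and $\bar z=P_c(x)$. Suppose that one of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The function $g$ is sublinear, $p=1$ and $c\neq0$.
\item The function $g$ is semialgebraic and $c\notin\cE$. Here $\cE$ is the set of dimension less than $p$ from Lemma~\ref{lem:sa}, which depends only on $g$ and $M$.
\item In block form, $g(z)=\sum_{j=1}^rg_j(z_j)$ with each $g_j$ sublinear, $Mz=\sum_{j=1}^rM_jz_j$, and the vectors $M_1\bar z_1,\dots,M_r\bar z_r$ span $\R^p$.
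\item Near $\bar z$ we have $g=f+\theta\circ F$, where $f$ and $F$ are $C^2$, $F'(\bar z)$ is surjective, $\theta$ is any extended-real-valued function, and $M(\ker F'(\bar z))=\R^p$.
\end{enumerate}
Then the multiplier $w(\cdot)$ is unique and Lipschitz near $x$. With $u=x-M^\top w(x)$, the map $P_c$ is differentiable at $x$ if and only if $P$ is differentiable at $u$. Moreover, $MVM^\top\succ0$ for all $V\in\partial_BP(u)$, and
\[
\partial_BP_c(x)=\left\{V-VM^\top(MVM^\top)^{-1}MV\ \middle|\ V\in\partial_BP(u)\right\},
\]
where different matrices $V$ give different elements.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:lip}--\ref{prop:crit}, it suffices to find a multiplier $w$ for which $x-M^\top w$ is regular. Case (a) is case (c) with $r=1$, since $M\bar z=c\neq0$. In case (b), $c$ is interior to $M(\dom g)$, so Proposition~\ref{prop:mult}(b) and Lemma~\ref{lem:sa} apply.

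In case (c), we have $\partial g_j(sz_j)=\partial g_j(z_j)$ for all $s>0$. Hence
\[
\Phi(t,z,v)=(\phi_t(z),v),\qquad\text{where }\phi_t(z)=\big((1+t_1)z_1,\dots,(1+t_r)z_r\big),
\]
preserves $G$ and its complement for small $t$.

In case (d), let $r=\dim\ker F'(\bar z)$, and choose a linear map $\pi:\R^n\to\R^r$ such that $\chi=(F,\pi)$ is a $C^2$ diffeomorphism near $\bar z$. Put
\[
\phi_t(z)=\chi^{-1}(F(z),\pi z+t),\qquad f_t=f\circ\phi_t-f.
\]
Then $F\circ\phi_t=F$. Consequently $g\circ\phi_t=g+f_t$ near $\bar z$, and the derivative of $t\mapsto\phi_t(\bar z)$ at $0$ has range $\ker F'(\bar z)$. Taking regular subgradients \cite[8.8, 8.12 and 10.7]{RW} gives
\[
\phi_t'(z)^\top\partial g(\phi_t(z))=\partial g(z)+\nabla f_t(z).
\]
So the $C^1$ map $\Phi(t,z,v)=\big(\phi_t(z),\phi_t'(z)^{-\top}(v+\nabla f_t(z))\big)$ preserves $G$ and its complement.

In both cases $\Phi(0,\cdot)$ is the identity, $\phi_t(\bar z)\in\dom g$, and by assumption $t\mapsto M\phi_t(\bar z)$ has a surjective derivative at $0$. Thus $c$ is interior to $M(\dom g)$, and a multiplier $w$ exists. Since $P(x-M^\top w)=\bar z$, Lemma~\ref{lem:sym} shows that $x-M^\top w$ is regular.
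\end{proof}

Conditions (a) and (b) do not involve $x$, so they give \eqref{eq:main} on all of $\R^n$. To compare with \cite{LLT}, let $g=\lambda\|\cdot\|_1$ with $\lambda>0$, and define
\begin{equation}\label{eq:abc}
\alpha=\{i\mid|u_i|>\lambda\},\qquad\beta=\{i\mid|u_i|=\lambda\},\qquad\gamma=\{i\mid|u_i|<\lambda\}.
\end{equation}
Then $\partial_BP(u)=\{\Diag(1_S)\mid\alpha\subseteq S\subseteq\alpha\cup\beta\}$, and case (a) becomes \cite[Theorem 2]{LLT}. The same case covers the group, fused, sorted $\ell_1$ and nuclear norms, and the indicator of any closed convex cone. For example, it gives the B-subdifferential of the projection onto $\{X\succeq0\mid{\rm tr}\,X=1\}$ at every matrix from that of the semidefinite cone. Case (d) covers $C^2$-cone reducible convex sets under constraint nondegeneracy \cite{BS}. It also covers group lasso penalties with overlaps: take for $F(z)$ the coordinates that belong to a group on which $\bar z$ vanishes.

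\begin{remark}
The Newton systems in the double-loop algorithm of \cite{LLT} involve $AUA^\top$, where $A$ is the data matrix and $U\in\partial_BP_c(x)$. By Theorem~\ref{thm:main}, these matrices are exactly
\[
AVA^\top-(AVM^\top)(MVM^\top)^{-1}(AVM^\top)^\top,\qquad V\in\partial_BP(u).
\]
Any structure of the unconstrained system is thus kept up to a correction of rank at most $p$.
\end{remark}

\subsection{B-subdifferential of the dual multiplier mapping}

The next result extends \cite[Theorem 1]{LLT}.

\begin{theorem}\label{thm:w}
Under the assumptions of Theorem~\ref{thm:main},
\[
\cW(\partial_BP(u))\subseteq\partial_Bw(x)\subseteq\conv\cW(\partial_BP(u)).
\]
If $g$ is semialgebraic, the first inclusion is an equality.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:diff} and (R1), $w(\cdot)$ is differentiable at every point of $D_{P_c}$ near $x$. The proof of Proposition~\ref{prop:crit}, with $\cW$ in place of $\cS$, shows that the limits of $w'(x^k)$ with $D_{P_c}\ni x^k\to x$ form the set $\cW(\partial_BP(u))$. This gives the first inclusion. The second holds because $D_{P_c}$ has full measure, and Clarke's Jacobian is unchanged when a null set is excluded from its definition \cite{FP}.

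Now let $g$, and hence $w(\cdot)$, be semialgebraic. It suffices to show that, for $\hat x\in D_w$ near $x$, the matrix $w'(\hat x)$ is a limit of derivatives at points of $D_{P_c}$ tending to $\hat x$. For almost every $h$, all the points $\hat x+h/k$, $k\ge1$, lie in $D_{P_c}$. The semialgebraic set $\{s>0\mid\hat x+sh\in D_{P_c}\}$ then contains an interval $(0,\epsilon)$, and the bounded semialgebraic function $s\mapsto w'(\hat x+sh)$ has a limit $L(h)$ as $s\downarrow0$.

On the unit ball, the Lipschitz maps $h\mapsto k(w(\hat x+h/k)-w(\hat x))$ converge uniformly to $h\mapsto w'(\hat x)h$. Their derivatives are uniformly bounded and converge almost everywhere to $L$. Comparing limits in the sense of distributions gives $L(h)=w'(\hat x)$ for almost every $h$ in the ball, as required.
\end{proof}

\section{Discussion of the degenerate cases}\label{sec:deg}

We next treat two models without any condition on $c$ or $x$. Multipliers exist by Proposition~\ref{prop:mult}(b), but they need not be unique.

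\subsection{The $\ell_1$ norm with arbitrary constraints}

Let $g=\lambda\|\cdot\|_1$, and let $M$ have columns $m_1,\dots,m_n$ and any rank. Fix $x$ and any multiplier $w$ at $x$. Put $u=x-M^\top w$ and $s_i={\rm sign}(u_i)$, and define $\alpha,\beta,\gamma$ by \eqref{eq:abc}. Call $J\subseteq\beta$ \emph{balanced} if
\[
\sum_{i\in J}t_is_im_i\in{\rm span}\{m_i\mid i\in\alpha\}\qquad\text{for some numbers }t_i>0.
\]
The empty set is balanced, and a given set can be tested by one linear program. For $D=\Diag(1_S)$, let
\[
Q_S=D-DM^\top(MDM^\top)^\dagger MD.
\]
This is the orthogonal projector onto $L_S=\{d\in\ker M\mid d_i=0\text{ for }i\notin S\}$.

The following theorem is an explicit counterpart, for our regularizer, of the description by faces in \cite{GO22}. Its first step is the classical reduction to the critical cone; compare \cite[Section 4.1]{FPang}.

\begin{theorem}\label{thm:l1}
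The map $J\mapsto Q_{\alpha\cup J}$ is a bijection from the balanced subsets of $\beta$ onto $\partial_BP_c(x)$. Moreover, $x\in D_{P_c}$ if and only if no nonempty subset of $\beta$ is balanced.
\end{theorem}
\begin{proof}
Let $K=\{d\in\ker M\mid d_\gamma=0,\ s_id_i\ge0\text{ for }i\in\beta\}$. The balanced sets are exactly the sets $J(d)=\{i\in\beta\mid d_i\neq0\}$ with $d\in K$.

\textbf{(i) Local form.} Let $d=\Pi_K(h)$ be the projection of $h$ onto $K$. Then $h-d$ lies in the polar cone $K^\circ$, is orthogonal to $d$, and has norm at most $\|h\|$. The cone $K^\circ$ is generated by the rows of $M$ and their negatives, the vectors $\pm e_i$ for $i\in\gamma$, and the vectors $-s_ie_i$ for $i\in\beta$. By Carath\'eodory's theorem, $h-d$ is a nonnegative combination of linearly independent generators. There are finitely many such families, so
\[
h-d=M^\top\omega+\eta,\qquad\eta_\alpha=0,\qquad s_i\eta_i\le0\ \ (i\in\beta),\qquad\|\eta\|\le\kappa\|h\|,
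\]
with $\kappa$ independent of $h$. Orthogonality gives $\sum_{i\in\beta}\eta_id_i=0$. Each term is nonpositive and therefore zero.

For small $h$, coordinatewise soft-thresholding now gives $P(u+d+\eta)=P(u)+d$. As $Md=0$, the vector $w+\omega$ is a multiplier at $x+h$. Also $\eta$ vanishes on $\alpha\cup J(d)$, so $h-d$ is orthogonal to $L_{\alpha\cup J(d)}$, which contains $d$. Hence
\begin{equation}\label{eq:local}
P_c(x+h)-P_c(x)=\Pi_K(h)=Q_{\alpha\cup J(d)}h\qquad\text{for small }h.
\end{equation}
Thus $x\in D_{P_c}$ exactly when $K$ is a subspace, that is, when only the empty set is balanced.

\textbf{(ii) Every element has the stated form.} Let $x+h\in D_{P_c}$ with $h$ small, and let $\xi\in\R^n$. Along some sequence $\epsilon_k\downarrow0$, the same balanced set $J$ occurs in \eqref{eq:local} at all $h+\epsilon_k\xi$. By continuity $\Pi_K(h)=Q_{\alpha\cup J}h$, and so $P_c'(x+h)\xi=Q_{\alpha\cup J}\xi$. Since $\R^n$ is not a finite union of proper subspaces, one $J$ works for all $\xi$. So all derivatives near $x$, and their limits, belong to the finite set in the statement.

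\textbf{(iii) Every balanced set occurs.} Let $J=J(d)$ with $d\in K$, and put
\[
x^\epsilon=x+\epsilon\Big(d-\sum_{i\in\beta\setminus J}s_ie_i\Big).
\]
For small $\epsilon>0$ we have $P(x^\epsilon-M^\top w)=P(u)+\epsilon d$. So $w$ is a multiplier at $x^\epsilon$, and the first two sets in \eqref{eq:abc} become $\alpha\cup J$ and $\emptyset$. Step (i) at $x^\epsilon$ gives $P_c'(x^\epsilon)=Q_{\alpha\cup J}$, whence $Q_{\alpha\cup J}\in\partial_BP_c(x)$. Finally, $d\in L_{\alpha\cup J}$ implies $J=\{i\in\beta\mid Q_{\alpha\cup J}e_i\neq0\}$, which proves injectivity.
\end{proof}

Consider the case left incomplete in \cite[Theorem 3]{LLT}, where $M=\mu^\top$ has no zero entry, $c=0$ and $P_0(x)=0$. Here $\alpha=\emptyset$, so a nonempty $J$ is balanced exactly when $s_i\mu_i$ takes both signs on $J$. If $k_+$ and $k_-$ count the indices of each sign in $\beta$, then
\[
|\partial_BP_0(x)|=1+(2^{k_+}-1)(2^{k_-}-1).
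\]

\subsection{The group lasso with $c=0$}

Let $g(z)=\sum_{j=1}^r\lambda_j\|z_j\|$ with disjoint blocks and $\lambda_j>0$, and let $M=\mu^\top$. Blocks with $\mu_j=0$ decouple from the constraint, so we assume $\mu_j\neq0$ for all $j$. If $P_c(x)\neq0$, then Theorem~\ref{thm:main}(d) applies, with $F$ selecting the blocks on which $P_c(x)$ vanishes. Only the case $P_c(x)=0$, which forces $c=0$, remains.

In this case, fix any multiplier $w$ and put $u=x-w\mu$, so that $\|u_j\|\le\lambda_j$ for all $j$. Let $\beta=\{j\mid\|u_j\|=\lambda_j\}$. For $j\in\beta$, set $\nu_j=u_j/\lambda_j$ and $b_j=\mu_j^\top\nu_j$. For $\emptyset\neq J\subseteq\beta$, let $N_J$ be the matrix whose columns are the vectors $\nu_j$, $j\in J$, extended by zero to $\R^n$. Define
\[
\mathcal A_J=\Big\{a\in\partial\|\cdot\|(b_J)\ \Big|\ \min_{j\in J}a_j\le0\le\max_{j\in J}a_j\Big\}.
\]
Here $\partial\|\cdot\|(b_J)$ is $\{b_J/\|b_J\|\}$ if $b_J\neq0$, and the closed unit ball of $\R^J$ otherwise.

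\begin{theorem}\label{thm:group}
Suppose $c=0$ and $P_0(x)=0$. Then
\[
\partial_BP_0(x)=\{0\}\cup\left\{N_J(I-aa^\top)N_J^\top\ \middle|\ \emptyset\neq J\subseteq\beta,\ a\in\mathcal A_J\right\}.
\]
\end{theorem}
\begin{proof}
The zero set of $P_0$ is $C=\{v\mid\|v_j\|\le\lambda_j\text{ for all }j\}+\R\mu$, which is convex and has nonempty interior. Hence $P_0'=0$ on $C\cap D_{P_0}$, and $0\in\partial_BP_0(x)$.

Suppose $w+s$ is another multiplier at $x$, with $s\neq0$. For $j\in\beta$, expanding $\|u_j-s\mu_j\|^2\le\lambda_j^2$ gives $sb_j>0$, so every $\mathcal A_J$ is empty. By strict convexity, $\|u_j-s\mu_j/2\|<\lambda_j$ for all $j$, so $x$ is interior to $C$. Both sides then equal $\{0\}$. We may therefore assume that $w$ is unique.

\textbf{(i) The inclusion $\subseteq$.} Let $x^k\to x$ with $x^k\in D_{P_0}\setminus C$, and put $u^k=x^k-w(x^k)\mu$. By Proposition~\ref{prop:mult}(c), $u^k\to u$. Along a subsequence, the nonzero blocks of $P_0(x^k)$ form a fixed nonempty set $J\subseteq\beta$. Write them as $t_j^k\nu_j^k$ with $t_j^k>0$ and $\|\nu_j^k\|=1$. Then $t_j^k\to0$ and $\nu_j^k\to\nu_j$. Form $N_k$ from the $\nu_j^k$ in the same way as $N_J$, and put $b^k=N_k^\top\mu$. The constraint reads
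\begin{equation}\label{eq:bal}
\sum_{j\in J}t_j^kb_j^k=0.
\end{equation}

By Theorem~\ref{thm:main}(d), $V_k=P'(u^k)$ exists, and by Proposition~\ref{prop:diff}, $P_0'(x^k)=\cS(V_k)$. Differentiating block soft-thresholding gives $V_k=N_kN_k^\top+R_k$. Here $R_k\succeq0$ is block diagonal, with zero blocks outside $J$ and blocks
\[
\frac{t_j^k}{\lambda_j+t_j^k}\big(I-\nu_j^k(\nu_j^k)^\top\big),\qquad j\in J.
\]
In particular $R_k\to0$. Set
\[
\sigma_k=(\mu^\top V_k\mu)^{1/2}=(\|b^k\|^2+\mu^\top R_k\mu)^{1/2}>0,\qquad a^k=b^k/\sigma_k.
\]
Then $\|a^k\|\le1$. Since $\|R_k\mu\|^2\le\|R_k\|\sigma_k^2$, we have $V_k\mu/\sigma_k=N_ka^k+o(1)$, and thus
\begin{equation}\label{eq:grp}
P_0'(x^k)=N_J\big(I-a^k(a^k)^\top\big)N_J^\top+o(1).
\end{equation}
If $b_J\neq0$, then $a^k\to b_J/\|b_J\|$. By \eqref{eq:bal}, $\min_ja_j^k\le0\le\max_ja_j^k$. So every cluster point of $(a^k)$ lies in $\mathcal A_J$.

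\textbf{(ii) The inclusion $\supseteq$.} Fix $J$ and $a\in\mathcal A_J$. Given unit vectors $\nu_j^k\to\nu_j$ and positive numbers $t_j^k\to0$ satisfying \eqref{eq:bal}, define
\[
u_j^k=(\lambda_j+t_j^k)\nu_j^k\ \ (j\in J),\qquad u_j^k=(1-1/k)u_j\ \ (j\notin J).
\]
Then $u^k\in\Sigma_0\cap D_P$, the points $x^k=u^k+w\mu$ lie in $D_{P_0}\setminus C$ and tend to $x$, and \eqref{eq:grp} holds. It remains to choose the data so that $a^k\to a$. Note that if $b_j=0$, then $\mu_j\perp\nu_j$, and rotating $\nu_j$ toward $\pm\mu_j$ gives $b_j^k$ any prescribed small value.

Suppose $b_J\neq0$. Since $\mathcal A_J\neq\emptyset$, the vector $b_J$ has entries of both signs or has a zero entry. Rotating at most one $\nu_j$, we can make $b^k$ have entries of both signs. Then \eqref{eq:bal} has arbitrarily small positive solutions, and $a^k\to b_J/\|b_J\|=a$.

Suppose $b_J=0$. If $a=0$, take $\nu_j^k=\nu_j$ and $t_j^k=1/k$. Any other $a\in\mathcal A_J$ is a limit of vectors that have norm less than one and entries of both signs. As $\partial_BP_0(x)$ is closed, we may assume that $a$ itself has these properties. Choose $\tau\in\R^J$ with positive entries and $\tau^\top a=0$, and put
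\[
\Lambda=\sum_{j\in J}\frac{\tau_j\|\mu_j\|^2}{\lambda_j},\qquad\rho=\Big(\frac{\Lambda}{1-\|a\|^2}\Big)^{1/2},\qquad t^k=\frac{\tau}{k},\qquad b^k=\frac{\rho a}{\sqrt k}.
\]
Then \eqref{eq:bal} holds and $k\sigma_k^2\to\rho^2\|a\|^2+\Lambda=\rho^2$. Hence $a^k\to a$.
\end{proof}

\subsection{Limits of the formula}

The following examples show that the conditions $c\neq0$ and $p=1$ cannot be dropped from Theorem~\ref{thm:main}(a), and that neither the exceptional set nor semialgebraicity can be dropped from Theorem~\ref{thm:main}(b).

\begin{example}
In Theorem~\ref{thm:group}, take two blocks of size two, $\lambda_1=\lambda_2=1$, $\mu=(0,1,0,1)$ and $x=(1,0,1,0)$. The only multiplier is $0$, and $b_1=b_2=0$. The set $\partial_BP(x)$ has four elements, whereas $\partial_BP_0(x)$ is infinite. So for this semialgebraic norm, $\partial_BP_0(x)$ is not the image of $\partial_BP(x)$ under any map.
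\end{example}

\begin{example}
Let $\zeta\in C^\infty(\R^2)$ be supported in the unit disc, with $\|\nabla^2\zeta\|\le1$ and $\partial_{22}\zeta(0)=\epsilon>0$. Let $(\rho_k)_{k\ge1}$ enumerate the rationals, and set $a^k=(\rho_k,2^{-k})$, $r_k=2^{-k-2}$ and
\[
g(z)=\frac12\|z\|^2+\sum_{k\ge1}r_k^2\,\zeta\Big(\frac{z-a^k}{r_k}\Big),\qquad M=(1,0).
\]
The discs with centers $a^k$ and radii $r_k$ are disjoint. Hence $g$ is convex with a $2$-Lipschitz gradient, and all elements of $\partial_BP$ are positive definite.

Since $\sum_kr_k<\infty$, for almost every $c$ the line $z_1=c$ meets only finitely many of the discs. For such $c$, we have $P_c(\hat x)=(c,\hat x_2/2)$ near $x=(2c,0)$, and $w(x)=0$. On the other hand, a subsequence of $(a^k)$ tends to $(c,0)$, so $V=(2I+\nabla^2\zeta(0))^{-1}$ belongs to $\partial_BP(x)$. We find
\[
\cS(V)=\Diag\Big(0,\frac1{2+\epsilon}\Big)\notin\Big\{\Diag\Big(0,\frac12\Big)\Big\}=\partial_BP_c(x).
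\]
Thus for almost every $c$ there is a point at which \eqref{eq:main} fails.

Now consider the closed sublinear function on $\R^3$ obtained as the closure of $(s,z)\mapsto sg(z/s)$, $s>0$, with the two constraints $s=1$ and $z_1=c$. Its gradient is locally Lipschitz for $s>0$, and its second derivative in $z_2$ at $(1,a^k)$ is $1+\epsilon$. The same computation shows that \eqref{eq:main} fails at the points mapped to $(1,c,0)$, although the right-hand side $(1,c)$ is nonzero.
\end{example}

\section{Conclusion}\label{sec:concl}

Affine constraints act on the B-subdifferential of a proximal mapping by a Schur complement. We proved this for every closed sublinear regularizer with one inhomogeneous constraint, and for every semialgebraic convex regularizer with a generic right-hand side. For the $\ell_1$ norm with any constraints, and for the group lasso with one constraint, the B-subdifferential is now described at every point and for every feasible right-hand side. We have not obtained such a description at the exceptional right-hand sides of a general nonpolyhedral regularizer. The group lasso shows that it must involve more information than the unconstrained B-subdifferential.

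\end{document}
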